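\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Soln}{\mathcal{S}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fref}{f_{\mathrm{ref}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal tail exponents for stochastic approximation\\ under an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a global error bound, proximal-gradient methods with geometrically growing samples are known to converge linearly with overwhelming probability. We determine how fast the probability of missing a given accuracy can decay with the number of sampled gradients. For an error-bound constant $\tau>1$, the best normalized exponent that holds in all dimensions is exactly $1/(\tau^2+2\tau)$, or $1/(2\tau)$ for convex problems, and the proximal-gradient method attains it. In a fixed dimension $n$, adding a local search gives a polynomially better dependence on $\tau$. The optimal exponent is of order $1/\tau$ for $n=1$, $1/(\tau\sqrt{1+\log\tau})$ for $n=2$, and $\tau^{-2n/(n+2)}$ for $n\ge3$.
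\end{abstract}

\noindent\textbf{Key words.} stochastic approximation, proximal gradient, error bound, tail bound, minimax lower bound

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C26, 60F10

\section{Introduction}

A stochastic optimization method is often run only once, and its user then needs to know the probability that this one run ends far from optimal. Friedlander and Goh~\cite{FG} showed that, when the sample size grows geometrically, this probability is doubly exponentially small in the number of iterations. Such a bound is paid for in samples. It is therefore natural to ask how much confidence a given number of samples can buy, and which method buys the most.

The problem under study is
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\Real^n}\quad h(x):=f(x)+g(x),
\end{equation}
where $f$ has an $L$-Lipschitz gradient but need not be convex, and $g$ is proper, closed, and convex. The basic iteration is
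\begin{equation}\label{eq:iter}
  x_{k+1}=\prox\bigl(x_k-\tfrac1L[\nabla f(x_k)+e_k]\bigr),
  \qquad
  \prox(z):=\argmin_y\bigl\{g(y)+\tfrac L2\norm{y-z}^2\bigr\},
\end{equation}
in which $e_k$ is a random error. In the main application, $f(x)=\Ex F(x,Z)$ and the gradient is estimated from $m_k$ fresh samples:
\begin{equation}\label{eq:sample}
  \nabla f(x_k)+e_k=\frac1{m_k}\sum_{i=1}^{m_k}\nabla_xF(x_k,Z_i).
\end{equation}

Write $h_*=\inf h$ and $\pi_k=h(x_k)-h_*$. Suppose that an error bound holds with constant $\tau$ (see \S\ref{sec:assumptions}), and that the components of $e_k$ have Gaussian-type tails whose variance parameter decreases like $\beta^k$. The main theorem of Friedlander and Goh~\cite[Theorem~5.3]{FG} then states that, for some $\zeta>0$,
\begin{equation}\label{eq:FG}
  \Pr(\pi_k-\rho_0^k\pi_0\ge\epsilon)
  =\mathcal O\Bigl(\exp\Bigl[-\frac{\zeta\epsilon}{\max\{\beta,\rho_0\}^k}\Bigr]\Bigr),
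  \qquad \rho_0=1-\frac1{1+40\tau^2}.
\end{equation}
To compare methods, we express such bounds in terms of the total number $N$ of samples and the noise level $\sigma$ of one sample. A method with output $\hat x$ has \emph{tail exponent} at least $E$ if
\begin{equation}\label{eq:exponent}
  \Pr\bigl(h(\hat x)-h_*\ge\epsilon\bigr)
  \le\exp\Bigl(-[E-o(1)]\,\frac{NL\epsilon}{\sigma^2}\Bigr)
  \quad\text{as } N\to\infty,
\end{equation}
uniformly over the problem class. With the best choice $\beta=\rho_0$, the constants in the proof of~\eqref{eq:FG} give $E=1/(80n\tau^2)$.

The purpose of this paper is to find the best possible tail exponent under the same assumptions on $h$. The answer involves the two quantities
\begin{equation}\label{eq:kappa}
  \kappa=\begin{cases}\tau^2+2\tau&\text{in general},\\ 2\tau&\text{for convex } f,\end{cases}
  \qquad\qquad
  \kappa_n=\begin{cases}\tau& n=1,\\ \tau\sqrt{1+\log\tau}& n=2,\\ \tau^{2n/(n+2)}& n\ge3.\end{cases}
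\end{equation}
In \S\S\ref{sec:prox}--\ref{sec:tail} we prove~\eqref{eq:FG} with $1-1/\kappa$ in place of $\rho_0$, and with a larger $\zeta$. In \S\ref{sec:search} we add a local search to the iteration. In \S\ref{sec:sampling} these results are applied to sampled gradients: iteration~\eqref{eq:iter} has tail exponent at least $1/\kappa$, and the iteration with search has tail exponent at least a constant times $1/\kappa_n$. In \S\ref{sec:optimal} we prove the main result, Theorem~\ref{th:main}, which says that no method does better. The constant $1/\kappa$ is exact as $n\to\infty$, and the order $1/\kappa_n$ is correct, up to absolute constants, for every $n$ and $\tau$. The search is tuned to the target $\epsilon$, and we show that this is necessary for any exponent above $2/\tau^2$.

\subsection{Assumptions and notation}\label{sec:assumptions}

We keep the blanket assumptions of~\cite{FG}. The set $\Soln$ of minimizers of~\eqref{eq:problem} is nonempty, and there are constants $L>0$ and $\tau\ge1$ such that, for all $x,y\in\Real^n$,
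\begin{subequations}\label{eq:assume}
\begin{align}
  \norm{\nabla f(x)-\nabla f(y)}&\le L\norm{x-y},\label{eq:lip}\\
  \dist(x,\Soln)&\le\tau\norm{x-T(x)},
  \qquad T(x):=\prox\bigl(x-\tfrac1L\nabla f(x)\bigr).\label{eq:eb}
\end{align}
\end{subequations}
Condition~\eqref{eq:eb} is a global form of the error bound of Luo and Tseng~\cite{LT}. The starting point satisfies $\pi_0\le\Delta<\infty$.

In \S\S\ref{sec:sampling}--\ref{sec:optimal}, gradients may be sampled at any point of $\Real^n$, and for some $\sigma>0$ the noise is sub-Gaussian:
\begin{equation}\label{eq:noise}
  \Ex\exp\ip{v}{\nabla_xF(x,Z)-\nabla f(x)}\le\exp(\sigma^2\norm v^2/2)
  \quad\text{for all } x,v\in\Real^n.
\end{equation}
By Hoeffding's lemma, this includes the bounded noise of~\cite[Theorem~6.1]{FG}.

Let $\chi=0$ when $f$ is assumed convex and $\chi=1$ otherwise, so that $\kappa=\chi\tau^2+2\tau$. Let $\rho:=1-1/\kappa$. Note that $\tau\le\kappa_n\le\tau^2$. The $\sigma$-algebra $\Fscr_k$ records the history up to and including $e_k$, and $\Fscr_{-1}$ is trivial. We write $t_+=\max\{t,0\}$, and $[v]_j$ for the $j$th component of $v$. Dividing $h$, the errors, $\sigma$, $\epsilon$, and $\Delta$ by $L$ changes neither $\tau$ nor $L\epsilon/\sigma^2$, so we may take $L=1$ in any proof.

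\subsection{Existing tail analysis}

Geometric growth of the sample size was analyzed in expectation by Friedlander and Schmidt~\cite{FS} and by Byrd, Chin, Nocedal, and Wu~\cite{BCNW}. So~\cite{So} replaced strong convexity in this analysis by an error bound. For convex $f$ and exact gradients, Drusvyatskiy and Lewis~\cite{DL} derive a rate of the form $1-c/\tau$ from the error bound. Karimi, Nutini, and Schmidt~\cite{KNS} show that the error bound implies a proximal Polyak--\L ojasiewicz (PL) inequality. For nonconvex $f$ the resulting PL constant $\mu$ is of order $L/\tau^2$, and Example~\ref{ex:one} shows that it can be this small.

Most later tail bounds that apply to our class go through the PL inequality. They include those of Madden, Dall'Anese, and Becker~\cite{MDB}, Kim, Madden, and Dall'Anese~\cite{KMD}, and Ou and Wang~\cite{OW}, all of which allow heavier tails than~\eqref{eq:noise}. In the general sample bound of~\cite[Theorem~4.3]{OW}, the logarithm of the inverse failure probability is multiplied by $L/\mu^2$, which corresponds to an exponent of order $\tau^{-4}$. For $g\equiv0$ and $n\le3$, Ou and Wang reduce the dependence to $1/\mu$, up to logarithms, which corresponds to $\tau^{-2}$. No argument that uses only the PL constant can improve on the order $\tau^{-2}$, because it must also cover shifted quadratics of curvature $\mu$. The exponent $1/\kappa_n$ passes this barrier in every fixed dimension.

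Large-deviation rates for stochastic gradient descent on strongly convex functions are given by Bajovi\'c, Jakoveti\'c, and Kar~\cite{BJK}, and van Parys~\cite{vP} designs a stochastic subgradient method with an optimal failure exponent. Saad, Lee, and Orabona~\cite{SLO} prove lower bounds for several structured nonconvex classes. We know of no earlier determination of the optimal tail exponent under~\eqref{eq:assume}, either exactly or up to constants.

Several of our tools are standard. Lemma~\ref{lem:step} follows the usual route from an error bound to a PL inequality~\cite{DL,KNS}, with attention to the constants. The Chernoff argument of \S\ref{sec:tail} is essentially that of~\cite[Theorem~3.5]{FG}. The reconstruction formula of \S\ref{sec:search} is a truncated form of a classical potential estimate~\cite[Lemma~7.16]{GT}. Function differences are recovered from noisy line integrals in~\cite{OW}, and candidate points are tested on fresh samples by Ghadimi and Lan~\cite{GL}. Our lower bounds combine the change-of-measure method~\cite{GMS,RR} with the device of hiding a small well, which is familiar from continuum-armed bandits~\cite{Kl}.

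\section{Proximal gradient with error}\label{sec:prox}

We begin with a deterministic estimate, which takes the place of~\cite[Lemma~2.1]{FG}.

\begin{lemma}\label{lem:step}
The iterates of~\eqref{eq:iter} satisfy
\begin{subequations}
\begin{align}
  \pi_{k+1}&\le\pi_k-\tfrac L2\norm{x_k-T(x_k)}^2+\tfrac1{2L}\norm{e_k}^2,\label{eq:descent}\\
  \pi_k-\rho^k\pi_0&\le\frac1{2L}\sum_{i=0}^{k-1}\rho^{k-1-i}\norm{e_i}^2.\label{eq:unrolled}
\end{align}
\end{subequations}
\end{lemma}

The proof is given in Appendix~\ref{app:step}. For errors of constant norm $s$, the right-hand side of~\eqref{eq:unrolled} tends to $\kappa s^2/(2L)$. The next two examples show how the iteration can stall at such a level, and they are the source of all the lower bounds in \S\ref{sec:optimal}. Both take $L=1$.

\begin{example}[A hidden well, part I]\label{ex:one}
Let $\omega:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $\omega(0)=0$. For $z\in\Real^n$, take $g\equiv0$ and
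\[
  f_z(x)=\int_0^{\norm{x-z}}\phi(t)\,dt,\qquad \phi(t):=\max\{t/\tau,\ \omega(t)\}.
\]
The function $\phi$ is $1$-Lipschitz, and $t/\tau\le\phi(t)\le t$. For a unit vector $u$ and $r\ge0$, we have $\nabla f_z(z+ru)=\phi(r)u$, and
\begin{align*}
  \norm{\phi(r)u-\phi(r')u'}^2
  &=[\phi(r)-\phi(r')]^2+\phi(r)\phi(r')\norm{u-u'}^2\\
  &\le(r-r')^2+rr'\norm{u-u'}^2=\norm{ru-r'u'}^2.
\end{align*}
Hence~\eqref{eq:assume} holds, with $\Soln=\{z\}$ and $h_*=0$. In comparison with the quadratic $\fref(x)=\norm x^2/(2\tau)$,
\begin{equation}\label{eq:ex-one}
  \norm{\nabla f_z(x)-\nabla\fref(x)}\le\norm z/\tau+\omega(\norm{x-z}).
\end{equation}
The principal case is the tent
\begin{equation}\label{eq:tent}
  \omega(t)=\min\{t,\,w-t\}_+,
\end{equation}
which vanishes for $t\ge w$, is at most $w/2$, and has integral $w^2/4$. At distance $w$ from $z$ the gap is at least $w^2/4$, but the gradient has norm only $s=w/\tau$. An error of norm $s$ can therefore hold the iteration at a gap of at least $\tau^2s^2/4$.
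\end{example}

\begin{example}[A hidden well, part II]\label{ex:two}
A constraint allows us to attain the constant $\kappa$. Let $\tau>1$ and $d>0$. Choose $\eta>0$ with $4\eta<1/\tau$ and $1/\tau+8\eta\le1$, and set
\[
  a=1/\tau+2\eta,\qquad b=\chi+1/\tau-4\eta\in(0,2).
\]
Choose a smooth function $\vartheta:\Real\to[0,1]$ that equals $1$ on $(-\infty,\log2]$, vanishes on some interval $[\log C_\eta,\infty)$, and satisfies $|\vartheta'|+|\vartheta''|\le\eta$. The constant $C_\eta$ depends only on $\eta$. The cutoff $\Theta(x)=\vartheta(\log(\norm x/d))$ equals $1$ for $\norm x\le2d$, vanishes for $\norm x\ge C_\eta d$, and satisfies
\[
  \norm x\,\norm{\nabla\Theta(x)}\le\eta,\qquad \norm x^2\norm{\nabla^2\Theta(x)}\le\eta.
\]
Let $g$ be the indicator function of $\{x:\norm x\le d\}$. For a unit vector $u$, write $t=\ip xu$ and define
\[
  f_u(x)=\tfrac a2\norm{x-du}^2-\tfrac b2\Theta(x)\,t_+^2.
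\]
Its gradient is continuous:
\begin{equation}\label{eq:ex-two-grad}
  \nabla f_u(x)=a(x-du)-b\,\Theta(x)\,t_+u-\tfrac b2t_+^2\nabla\Theta(x).
\end{equation}
Off the hyperplane $t=0$, the Hessian differs from $aI-b\,\Theta(x)\mathbf 1_{t>0}\,uu^T$ by at most $b(2\eta+\eta/2)\le5\eta$ in norm. Its eigenvalues thus lie in $[a-b-5\eta,\,a+5\eta]\subset[-\chi,1]$. Hence~\eqref{eq:lip} holds, and $f_u$ is convex if $\chi=0$.

The projection of $du+b\,\Theta(x)t_+u$ onto the ball is $du$. Therefore,
\[
  \norm{T(x)-du}
  \overset{(i)}\le(1-a)\norm{x-du}+\tfrac b2t_+^2\norm{\nabla\Theta(x)}
  \overset{(ii)}\le(1-a+2\eta)\norm{x-du},
\]
where $(i)$ uses the nonexpansiveness of the projection, and $(ii)$ holds because $\nabla\Theta(x)\ne0$ only if $\norm x\ge2d$, in which case $\norm x\le2\norm{x-du}$. Since $a-2\eta=1/\tau$, we obtain $\norm{x-du}\le\tau\norm{x-T(x)}$. Minimizers exist by compactness and are fixed points of $T$. Hence $\Soln=\{du\}$, and~\eqref{eq:eb} holds. On the ball,
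\begin{equation}\label{eq:ex-two-gap}
  h(x)-h_*=\tfrac a2\norm{x-du}^2+\tfrac b2(d^2-t_+^2).
\end{equation}
An error of norm $s=ad$ holds the iteration at $x=0$. The gap there is $(a+b)s^2/(2a^2)$, and $(a+b)/a^2\to\kappa$ as $\eta\to0$.
\end{example}

\section{Tail bounds for linearly decreasing errors}\label{sec:tail}

In this section the errors are arbitrary apart from a bound on their conditional tails. The probabilistic step is the following.

\begin{lemma}[Weighted sums]\label{lem:chernoff}
Let $X_0,\dots,X_{k-1}$ be adapted random variables that satisfy $\Ex[\exp X_i\mid\Fscr_{i-1}]\le A$, and let $a_i\in[0,1]$ be constants. Then
\[
  \Pr\Bigl(\sum_ia_iX_i\ge t\Bigr)\le A^{\sum_ia_i}\exp(-t).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Ex[\exp(a_iX_i)\mid\Fscr_{i-1}]\le A^{a_i}$. Successive conditioning gives $\Ex\exp(\sum_ia_iX_i)\le A^{\sum_ia_i}$, and Markov's inequality completes the proof.
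\end{proof}

\begin{hypothesis}[Decreasing errors]\label{hyp}
There are constants $\lambda>0$, $\beta\in(0,1)$, and $0<U_k\le\lambda\beta^k$ for which one of the following holds for all $k$.

\smallskip
\begin{tabular}{l@{\ }ll}
A.&[Componentwise]&$\Pr(|[e_k]_j|\ge t\mid\Fscr_{k-1})\le2\exp(-t^2/U_k)$ for all $j$ and $t\ge0$;\\[4pt]
B.&[Directional]&$\Ex[\exp\ip v{e_k}\mid\Fscr_{k-1}]\le\exp(U_k\norm v^2/4)$ for all $v$.
\end{tabular}
\end{hypothesis}

Condition~A is the hypothesis of~\eqref{eq:FG}. It is written in~\cite{FG} for the upper tail, but is used there for both tails. Under~\eqref{eq:noise}, the sample average~\eqref{eq:sample} satisfies condition~B with $U_k=2\sigma^2/m_k$.

\begin{theorem}[Tail bounds]\label{th:tail}
Let $\theta\in(0,1)$, $q=\min\{\beta/\rho,\rho/\beta\}$, and $G_k=\sum_{j=0}^{k-1}q^j\le k$. Then for all $k\ge1$ and $\epsilon>0$,
\[
  \Pr(\pi_k-\rho^k\pi_0\ge\epsilon)
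  \le A^{G_k}\exp\Bigl(-\frac{2\theta L\epsilon}{D\lambda\max\{\beta,\rho\}^{k-1}}\Bigr).
\]
Here $D=n$ and $A=(1+\theta)/(1-\theta)$ under Hypothesis~\ref{hyp}.A, and $D=1$ and $A=(1-\theta)^{-n/2}$ under Hypothesis~\ref{hyp}.B.
\end{theorem}

\begin{proof}
Put $X_i=\theta\norm{e_i}^2/(D\lambda\beta^i)$. By Lemma~\ref{lem:mgf}, $\Ex[\exp X_i\mid\Fscr_{i-1}]\le A$. The weights $a_i=\rho^{k-1-i}\beta^i/\max\{\beta,\rho\}^{k-1}$ are the numbers $1,q,\dots,q^{k-1}$ in some order, and~\eqref{eq:unrolled} reads
\[
  \pi_k-\rho^k\pi_0\le\frac{D\lambda\max\{\beta,\rho\}^{k-1}}{2\theta L}\sum_{i=0}^{k-1}a_iX_i.
\]
Now apply Lemma~\ref{lem:chernoff}.
\end{proof}

The factor $A^{G_k}$ is bounded in $k$ when $\beta\ne\rho$. This can always be arranged, because the proof remains valid if $\rho$ is increased. Since $\rho<\rho_0$, Theorem~\ref{th:tail} implies~\eqref{eq:FG}. It gives a faster double-exponential rate whenever $\beta<\rho_0$. It also replaces the coefficient $L/(\rho_0n\lambda)$ in the proof of~\eqref{eq:FG} by $2\theta L/(D\lambda)$.

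\section{From gradient errors to function values}\label{sec:search}

In Example~\ref{ex:one} the iteration stalls next to a deep well. The error bound shows that this is the general picture: when the steps are short and the errors are small, a solution is nearby. We exploit this by reconstructing $f$ around the iterate and minimizing the reconstruction. A larger search radius guarantees more descent when no solution is within reach, but makes the reconstruction more sensitive to errors. The balance is reached when the ratio of the radius to the resolution is
\[
  R:=\tau/\sqrt{\kappa_n}.
\]
Throughout this section we assume $R\ge2$. We use the inequalities
\begin{equation}\label{eq:R}
  R^2\le\tau,\qquad R^n\le\tau^2,\qquad R^2\int_1^Rt^{n-3}\,dt\le\kappa_n.
\end{equation}
They follow from~\eqref{eq:kappa}: the integral is at most $1$ for $n=1$, at most $\log\tau$ for $n=2$, and at most $R^{n-2}$ for $n\ge3$, where $R^n=\kappa_n$.

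\subsection{Reconstruction on a ball}

Fix a resolution $w>0$, and let $\Ball$ be the closed ball with center $z$ and radius $d=Rw$. Choose a maximal $d/(4R^2)$-separated set of nodes in $\Ball$, always as a translate and dilate of one fixed set. By comparing volumes, and because $R\ge2$, the number of nodes is at most
\begin{equation}\label{eq:nodes}
  (1+8R^2)^n\le R^{6n}\le\tau^{12}.
\end{equation}
Partition $\Ball$ into the Voronoi cells of the nodes. Every point lies within $d/(4R^2)=w^2/(4d)$ of the node of its cell. Let $\nu$ be the uniform probability measure on $\Ball$, and let $p_j>0$ be the measure of the $j$th cell. Evaluate the gradient at the $j$th node, with error $e_j$, and let $v(x)$ be this approximate gradient for all $x$ in the $j$th cell. Put $\bar e^2=\sum_jp_j\norm{e_j}^2$.

Let $V$ be uniform on the unit ball. For $\norm{y-z}\le d/2$, put $c=(z-y)/(d-w)$, so that $\norm c\le1$, and define
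\begin{equation}\label{eq:fhat}
  X_r=z-(d-r)c+rV,
  \qquad
  \hat f(y)=-\int_w^d\Ex_V\ip{v(X_r)}{c+V}\,dr.
\end{equation}
The point $X_r$ is uniform on a ball $\Ball_r\subseteq\Ball$ of radius $r$. It moves with velocity $c+V$ from $X_w=y+wV$ to $X_d=z+dV$. Because $v$ is bounded and continuous almost everywhere, $\hat f$ is continuous.

\begin{lemma}[Reconstruction]\label{lem:recon}
Let $\bar f=\int f\,d\nu$. Whenever $\norm{y-z}\le d/2$,
\[
  |\hat f(y)-f(y)+\bar f\,|\le2Lw^2+2\kappa_n\bar e^2/L.
\]
\end{lemma}

\begin{proof}
Take $L=1$. If $v$ is replaced by $\nabla f$, then the right-hand side of the formula for $\hat f$ becomes $\Ex_Vf(y+wV)-\bar f$. This is within $w^2/2$ of $f(y)-\bar f$, by~\eqref{eq:lip} and $\Ex V=0$. Moreover, $\norm{v(x)-\nabla f(x)}\le w^2/(4d)+\xi(x)$, where $\xi(x):=\norm{e_j}$ on the $j$th cell. Because $\norm{c+V}\le2$,
\[
  |\hat f(y)-f(y)+\bar f\,|\le w^2+2\int\xi\,K\,d\nu,
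  \qquad
  K(x):=\int_w^d(d/r)^n\,\mathbf 1_{\Ball_r}(x)\,dr.
\]
The kernel satisfies
\begin{align*}
  \int K^2d\nu
  &=\int_w^d\!\!\int_w^d\Bigl(\frac dr\Bigr)^n\Bigl(\frac d{r'}\Bigr)^n\nu(\Ball_r\cap\Ball_{r'})\,dr\,dr'\\
  &\overset{(i)}\le2\int_w^dr\Bigl(\frac dr\Bigr)^ndr
  =2d^2\int_1^Rt^{n-3}\,dt
  \overset{(ii)}\le2\kappa_nw^2,
\end{align*}
where $(i)$ uses $\nu(\Ball_r\cap\Ball_{r'})\le(\min\{r,r'\}/d)^n$, and $(ii)$ uses~\eqref{eq:R}. Since $\int\xi^2d\nu=\bar e^2$, the Cauchy--Schwarz inequality gives
\[
  2\int\xi K\,d\nu\le2\sqrt{2\kappa_n}\,w\bar e\le w^2+2\kappa_n\bar e^2.\qedhere
\]
\end{proof}

\subsection{Proximal gradient with local search}

Let $\bar\tau=\lceil\tau\rceil$. One \emph{cycle} at resolution $w$ maps a point $x$ with $g(x)<\infty$ to a point $x^+$, as follows.

\begin{enumerate}
\item{} [Descent] Take $\bar\tau$ steps of~\eqref{eq:iter} from $x$, and call the result $z$. Let $Q_1$ be the sum of the squared norms of the errors in these steps.

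\item{} [Search] Form $\hat f$ around $z$ as in~\eqref{eq:fhat}. Let $y$ be the lexicographically first minimizer of $\hat f+g$ over the ball of radius $d/2$ about $z$. Let $Q_2=\bar\tau\bar e^2$.

\item{} [Test] Cut the segment from $z$ to $y$ into $\bar\tau$ equal pieces, and evaluate approximate gradients $v_1,\dots,v_{\bar\tau}$ at their midpoints. Let $Q_3$ be the sum of the squared norms of their errors. Compute
\[
  H=g(y)-g(z)+\frac1{\bar\tau}\sum_{j=1}^{\bar\tau}\ip{v_j}{y-z}.
\]
Set $x^+=y$ if $H\le-Lw^2$, and $x^+=z$ otherwise.
\end{enumerate}

The quantities $Q_i$ appear only in the analysis. Lemma~\ref{lem:recon} magnifies the mean squared error by $\kappa_n$, and the role of the test is to keep this factor out of the objective: a poor search can waste a cycle, but it does no further harm.

\begin{lemma}[Progress of a cycle]\label{lem:cycle}
With $Q=Q_1+Q_2+Q_3$ and $\gamma=R^2/(40\bar\tau)$,
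\[
  h(x^+)-h_*\le\max\bigl\{7Lw^2,\ h(x)-h_*-\gamma Lw^2\bigr\}+Q/L.
\]
\end{lemma}

\begin{proof}
Take $L=1$. Let $x_0=x,\dots,x_{\bar\tau}=z$ be the descent iterates. Put $r_j=\norm{x_j-T(x_j)}$ and $S=\sum_{j<\bar\tau}r_j^2$. Some $r_j$ is at most $\sqrt{S/\bar\tau}$, so by~\eqref{eq:eb} some iterate lies within $\sqrt{\bar\tau S}$ of $\Soln$. The proximal map is nonexpansive, so $\norm{x_{j+1}-x_j}\le r_j+\norm{e_j}$, and the whole path has length at most $\sqrt{\bar\tau S}+\sqrt{\bar\tau Q_1}$. Hence
\[
  \dist(z,\Soln)^2\le\bar\tau\bigl(2\sqrt S+\sqrt{Q_1}\bigr)^2\le5\bar\tau(S+Q_1).
\]
Summing~\eqref{eq:descent} now gives
\begin{equation}\label{eq:cycle-descent}
  h(z)\le h(x)-\tfrac12S+\tfrac12Q_1\le h(x)-\frac{\dist(z,\Soln)^2}{10\bar\tau}+Q_1.
\end{equation}

Next, $f(y)-f(z)$ is the integral of $\nabla f$ along a segment of length at most $d/2$. Thus
\[
  |H-h(y)+h(z)|
  \overset{(i)}\le\frac{d^2}{8\bar\tau}+\frac d2\sqrt{Q_3/\bar\tau}
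  \overset{(ii)}\le\frac{w^2}8+\frac w2\sqrt{Q_3}
  \le w^2+Q_3,
\]
where $(i)$ uses~\eqref{eq:lip} and the Cauchy--Schwarz inequality, and $(ii)$ uses $d^2=R^2w^2\le\bar\tau w^2$. If $y$ is accepted, then $h(y)\le h(z)+Q_3$. If it is rejected, then $h(z)\le h(y)+2w^2+Q_3$. In both cases,
\begin{equation}\label{eq:cycle-test}
  h(x^+)\le\min\{h(z),\ h(y)+2w^2\}+Q_3.
\end{equation}

There are three cases. First, suppose that $\dist(z,\Soln)>d/2$. Then~\eqref{eq:cycle-descent} and~\eqref{eq:cycle-test} give $h(x^+)\le h(x)-\gamma w^2+Q$.

Second, suppose that $\kappa_n\bar e^2>w^2/4$. Then $Q_2>\bar\tau R^2w^2/(4\tau^2)\ge\gamma w^2$, and the same two inequalities give
\[
  h(x^+)\le h(x)+Q_1+Q_3\le h(x)-\gamma w^2+Q.
\]

In the remaining case, a solution lies in the search region and $\kappa_n\bar e^2\le w^2/4$. Apply Lemma~\ref{lem:recon} at this solution and at $y$, and use the minimality of $y$, to obtain $h(y)-h_*\le4w^2+4\kappa_n\bar e^2\le5w^2$. By~\eqref{eq:cycle-test}, $h(x^+)-h_*\le7w^2+Q$.
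\end{proof}

\section{Stochastic approximation with a sample budget}\label{sec:sampling}

We now assume~\eqref{eq:noise}, and obtain each approximate gradient as the average of a fresh batch of samples. The first result concerns the unmodified iteration.

\begin{theorem}[Geometric sample sizes]\label{th:plain}
Let $1\le k<N$, and run~\eqref{eq:iter}--\eqref{eq:sample} with
\[
  m_i=\bigl\lceil(N-k)\rho^{k-1-i}/\kappa\bigr\rceil,\qquad i=0,\dots,k-1.
\]
At most $N$ samples are used, and for all $\epsilon>0$ and $\theta\in(0,1)$,
\[
  \Pr(\pi_k-\rho^k\pi_0\ge\epsilon)
  \le(1-\theta)^{-nk/2}\exp\Bigl(-\theta\,\frac{(N-k)L\epsilon}{\kappa\sigma^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Because $\sum_{j\ge0}\rho^j=\kappa$, the sample sizes sum to at most $k+(N-k)$. Hypothesis~\ref{hyp}.B holds for these $k$ iterations with $\beta=\rho$ and $\lambda=2\sigma^2\kappa/[(N-k)\rho^{k-1}]$. Apply Theorem~\ref{th:tail}.
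\end{proof}

\begin{theorem}[Sampling with local search]\label{th:search}
Let $0<\epsilon<\Delta$, $I=\lceil\log_2(\Delta/\epsilon)\rceil$, and $M=1200\,\tau^{13}I$. For every $N>M$ there is a method that uses at most $N$ samples and returns a point $\hat x$ with
\[
  \Pr\bigl(h(\hat x)-h_*\ge\epsilon\bigr)
  \le2^{nM}\exp\Bigl(-10^{-5}\,\frac{(N-M)L\epsilon}{\kappa_n\sigma^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Suppose first that $R<2$. Then $\kappa\le3\tau^2\le12\kappa_n$, and no search is needed. The choice $k=\lceil3\tau^2\rceil(I+1)\le M$ gives $\rho^k\Delta\le\epsilon/2$. The result follows from Theorem~\ref{th:plain}, applied with $\epsilon/2$ and $\theta=3/4$.

Now suppose that $R\ge2$, and put $m=(N-M)/(3600\kappa_n)$. Run stages $i=I-1,\dots,0$, in this order, and return the final point. Stage $i$ consists of $J=\lceil9/\gamma\rceil$ cycles at the resolution $w_i$ defined by $8Lw_i^2=2^i\epsilon$. It uses batches of size $\lceil2^{-i}m\rceil$ in the descent and in the test, and of size $\lceil2^{-i}m\bar\tau p_j\rceil$ at the $j$th node of the search.

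We first count the samples. By~\eqref{eq:R}, $\tau\ge R^2\ge4$. Thus $\bar\tau\le5\tau/4$, and
\[
  J\bar\tau\le361\,\bar\tau^2/R^2\le600\kappa_n.
\]
In particular, $J\le600\tau$. By~\eqref{eq:nodes}, a cycle has at most $2\bar\tau+\tau^{12}\le2\tau^{12}$ batches, so there are at most $M$ batches in all. The total number of samples is at most
\[
  M+\sum_{i\ge0}3J\bar\tau\,2^{-i}m\le M+3600\kappa_nm=N.
\]

Let $Q^{(i)}$ be the sum of $Q$ over the cycles of stage $i$, and suppose that this stage begins with a gap of at most $16Lw_i^2$. By Lemma~\ref{lem:cycle} and induction on the cycles, it ends with a gap of at most
\[
  \max\{7Lw_i^2,\ (16-J\gamma)Lw_i^2\}+Q^{(i)}/L=7Lw_i^2+Q^{(i)}/L.
\]
If $Q^{(i)}<L^2w_i^2$, this is less than $8Lw_i^2=2^i\epsilon$, which is the bound needed to begin the next stage. The first stage begins with a gap of at most $\Delta\le2^I\epsilon=16Lw_{I-1}^2$. Hence $h(\hat x)-h_*\ge\epsilon$ is possible only if $Q^{(i)}\ge L^2w_i^2$ for some $i$.

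Number the batches in the order in which they are drawn, and let $m_\ell$ and $e_\ell$ be the size and error of batch $\ell$. The sizes are deterministic. By their definition, if $h(\hat x)-h_*\ge\epsilon$, then for some $i$,
\[
  \sum_\ell m_\ell\norm{e_\ell}^2\ge2^{-i}m\,Q^{(i)}\ge mL\epsilon/8.
\]
Lemma~\ref{lem:mgf} with $\theta=3/4$ shows that the exponential of $X_\ell=3m_\ell\norm{e_\ell}^2/(8\sigma^2)$ has conditional expectation at most $2^n$. By Lemma~\ref{lem:chernoff}, the last display has probability at most $2^{nM}\exp(-3mL\epsilon/(64\sigma^2))$. Finally, $3/(64\cdot3600)>10^{-5}$.
\end{proof}

The constants in Theorem~\ref{th:search} are crude, and the prefactor is large. The theorem is meant to identify the rate of decay in $N$. It counts only samples, and not the work of minimizing $\hat f+g$.

\section{Optimal tail exponents}\label{sec:optimal}

Fix $n$, $L$, $\tau$, $\sigma$, and $\Delta$. Consider all problems on $\Real^n$ that satisfy~\eqref{eq:assume} and~\eqref{eq:noise}, with $x_0=0$ and $\pi_0\le\Delta$. A \emph{method} knows $g$, these parameters, and $\epsilon$. It chooses $N$ query points in $\Real^n$, adaptively and possibly at random. At each one it observes $\nabla_xF(x,Z)$ for a fresh sample $Z$. It then returns an arbitrary point $\hat x$. It does not observe values of $f$, and it cannot reuse a sample at a second point. Define
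\[
  P_N=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \Pr\bigl(h(\hat x)-h_*\ge\epsilon\bigr).
\]
Let $\underline E_n$ and $\overline E_n$ be the lower and upper limits of $-\sigma^2\log P_N/(NL\epsilon)$ as $N\to\infty$.

\begin{theorem}[Optimal tail exponents]\label{th:main}
Let $0<\epsilon\le\Delta/10$. Then the following hold.
\begin{enumerate}
\item{} [Fixed dimension] For all $n\ge1$ and $\tau\ge1$,
\[
  \frac{10^{-5}}{\kappa_n}\le\underline E_n\le\overline E_n\le\frac{34}{\kappa_n}.
\]
\item{} [Large dimension] For every $n$, iteration~\eqref{eq:iter}--\eqref{eq:sample} with geometric sample sizes has tail exponent at least $1/\kappa$. If $\tau>1$, then
\[
  \lim_{n\to\infty}\underline E_n=\lim_{n\to\infty}\overline E_n=\frac1\kappa.
\]
This holds with $\kappa=\tau^2+2\tau$ for the whole class, and with $\kappa=2\tau$ for the subclass in which $f$ is convex.
\item{} [All accuracies at once] In any dimension, suppose that a sequence of methods, one for each $N$ and independent of $\epsilon$, satisfies~\eqref{eq:exponent} with the same $E$ for every $\epsilon\in(0,\Delta/10]$. Then $E\le2/\tau^2$. The value $E=1/(\tau^2+2\tau)$ is attainable in this sense.
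\end{enumerate}
\end{theorem}

\begin{proof}
Take $L=1$. In all the hard problems below, $F(x,Z)=f(x)+\ip Zx$, where $Z$ is Gaussian with mean zero and covariance $\sigma^2$ times the identity. We choose a problem at random, and compare it with a reference function $\fref$. Suppose that, for every fixed $x\in\Real^n$,
\begin{equation}\label{eq:criterion}
  \Ex\norm{\nabla f(x)-\nabla\fref(x)}^2\le s^2
  \quad\text{and}\quad
  \Pr\bigl(h(x)-h_*\ge\epsilon\bigr)\ge p>0,
\end{equation}
where the randomness is in the choice of problem. Then Lemma~\ref{lem:measure} gives
\begin{equation}\label{eq:consequence}
  \overline E_n\le s^2/(2p\epsilon).
\end{equation}

\medskip\noindent\emph{Part 1 (Fixed dimension).}
The first inequality follows from Theorem~\ref{th:search}. For the last one, use Example~\ref{ex:one} with $z$ uniform on the ball of radius $2d$ about the origin. We choose $\omega$ and $d$ so that $\int_0^d\phi\ge\epsilon$. For fixed $x$, we have $\Pr(\norm{x-z}<d)\le2^{-n}\le1/2$. By~\eqref{eq:ex-one}, condition~\eqref{eq:criterion} then holds with
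\[
  p=\tfrac12,\qquad s^2=8d^2/\tau^2+2\Omega,\qquad
  \Omega:=\sup_x\Ex\,\omega(\norm{x-z})^2.
\]
Also, $\pi_0\le2d^2/\tau+\int_0^{2d}\omega$. It suffices to arrange that $s^2\le34\epsilon/\kappa_n$ and $\pi_0\le10\epsilon$.

If $n=1$, take $\omega\equiv0$ and $d^2=2\tau\epsilon$. Then $\int_0^d\phi=\epsilon$, $s^2=16\epsilon/\tau$, and $\pi_0\le4\epsilon$.

If $n=2$, let $\ell=1+\log\tau$, so that $\kappa_2^2=\tau^2\ell$. Take
\[
  \omega(t)=\min\{t,\ w^2/t\},\qquad w^2=2\epsilon/\ell,\qquad d^2=\kappa_2w^2.
\]
Then $\frac12\log\tau\le\log(d/w)\le\log\tau$, and so $\int_0^d\omega=w^2[\frac12+\log(d/w)]\ge\epsilon$. Splitting the expectation according to whether $\norm{x-z}\ge d$,
\[
  \Omega\le\frac{w^4}{d^2}+\frac1{2d^2}\int_0^d\omega(t)^2\,t\,dt
  =\frac{w^2}{\kappa_2}\Bigl(\frac98+\frac12\log\frac dw\Bigr)
  \le\frac{4\epsilon}{\kappa_2}.
\]
Because $d^2/\tau^2=2\epsilon/\kappa_2$, we obtain $s^2\le24\epsilon/\kappa_2$. Moreover,
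\[
  \pi_0\le2\sqrt\ell\,w^2+w^2(\tfrac12+\log2+\log\tau)\le7\epsilon.
\]

If $n\ge3$, take the tent~\eqref{eq:tent} with $w^2=4\epsilon$, and let $d=Rw\ge w$, where $R=\tau/\sqrt{\kappa_n}$. Then $\int_0^d\omega=\epsilon$. Since $R^n=\kappa_n$,
\[
  \Omega\le\frac{w^2}4\Bigl(\frac w{2d}\Bigr)^n\le\frac\epsilon{\kappa_n}.
\]
Because $d^2/\tau^2=4\epsilon/\kappa_n$, we obtain $s^2\le34\epsilon/\kappa_n$ and $\pi_0\le8\epsilon\tau/\kappa_n+\epsilon\le9\epsilon$.

\medskip\noindent\emph{Part 2 (Large dimension).}
Apply Theorem~\ref{th:plain} with $k=\lfloor\sqrt N\rfloor$, and with $\epsilon-\rho^k\Delta$ in place of $\epsilon$. Let $N\to\infty$ and then $\theta\to1$. This shows that the iteration has tail exponent at least $1/\kappa$, and hence that $\underline E_n\ge1/\kappa$.

For the converse, use Example~\ref{ex:two} with $u$ uniform on the unit sphere. The function $g$ does not depend on $u$. Take $\fref(x)=\frac a2\norm x^2$, and choose $d$ so that
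\[
  \tfrac12(1-\eta)^2(a+b)d^2=\epsilon.
\]
Then $\pi_0=\epsilon/(1-\eta)^2\le\Delta$. For fixed $x$, the variable $t=\ip xu$ satisfies $\Ex t^2=\norm x^2/n$. The last two terms of~\eqref{eq:ex-two-grad} have total norm at most $3|t|$, and they vanish if $\norm x\ge C_\eta d$. By Minkowski's inequality, the first condition in~\eqref{eq:criterion} holds with
\[
  s=(a+3C_\eta/\sqrt n\,)\,d.
\]
If $\norm x>d$, then $h(x)=\infty$. If $\norm x\le d$ and $t\le\eta d$, then~\eqref{eq:ex-two-gap} gives
\[
  h(x)-h_*\ge\tfrac a2(1-\eta)^2d^2+\tfrac b2(1-\eta^2)d^2\ge\epsilon.
\]
By Chebyshev's inequality, the second condition in~\eqref{eq:criterion} holds for large $n$ with $p=1-1/(n\eta^2)$. From~\eqref{eq:consequence},
\[
  \limsup_{n\to\infty}\overline E_n\le\frac{a^2d^2}{2\epsilon}=\frac{a^2}{(1-\eta)^2(a+b)}.
\]
The right-hand side tends to $1/(\chi\tau^2+2\tau)$ as $\eta\to0$.

\medskip\noindent\emph{Part 3 (All accuracies at once).}
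The method of Part~2 does not depend on $\epsilon$, which proves attainability. For the bound on $E$, we place wells at many scales and find one that the method neglects.

Fix $\eta\in(0,1)$, an integer $J\ge3$, and a unit vector $u$. For $j=1,\dots,J$, let
\[
  w_j=w_1(\eta/3)^{j-1},\qquad \epsilon_j=w_j^2/4,\qquad z_j=(1+\eta)w_ju,
\]
where $w_1$ is chosen so that $\epsilon_1=\Delta/10$. Problem $j$ is Example~\ref{ex:one} with center $z_j$ and the tent of width $w_j$. Its initial gap is at most $9\epsilon_j\le\Delta$. The open ball $W_j$ with center $z_j$ and radius $w_j$ lies in the shell $\eta w_j<\norm x<3w_j$, so these balls are disjoint. Outside $W_j$, the gap of problem $j$ is at least $\epsilon_j$.

Run the $N$th method on $\fref(x)=\norm x^2/(2\tau)$. By disjointness, there is an index $j$ for which the expected fraction of queries in $W_j$ and the probability that $\hat x\in W_j$ sum to at most $2/J$. By~\eqref{eq:ex-one}, Lemma~\ref{lem:measure} applies to the single problem $j$, at accuracy $\epsilon_j$, with
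\[
  s=(1+\eta)\frac{w_j}\tau+\frac{w_j}2\sqrt{2/J},\qquad p=1-2/J.
\]
Some index $j$ occurs for infinitely many $N$. For that index, \eqref{eq:exponent} at accuracy $\epsilon_j$ forces
\[
  E\le\frac{s^2}{2p\epsilon_j}=\frac2{1-2/J}\Bigl(\frac{1+\eta}\tau+\frac1{\sqrt{2J}}\Bigr)^2.
\]
Let $J\to\infty$ and $\eta\to0$.
\end{proof}

The hard problems in Part~1 have $g\equiv0$, so the orders $1/\kappa_n$ are also optimal for smooth unconstrained minimization. Their dependence on the dimension is caused by nonconvexity. Indeed, the choice $\omega\equiv0$ is convex and works for every $n$, so the exponent for convex problems always lies between $1/(2\tau)$ and $16/\tau$. We have not determined the exact constant for any fixed $n$.

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Write $x=x_k$ and $r=\norm{x-T(x)}$, and define
\[
  \psi(y)=f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2+g(y).
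\]
This function is $L$-strongly convex, and its minimum $\psi_*$ is attained at $T(x)$. By~\eqref{eq:lip}, together with the convexity of $f$ when $\chi=0$,
\begin{equation}\label{eq:sandwich}
  h(y)\le\psi(y)\le h(y)+\tfrac L2(1+\chi)\norm{y-x}^2.
\end{equation}
The optimality condition for~\eqref{eq:iter} is $-e_k\in\partial\psi(x_{k+1})$. Hence, for all $y$,
\[
  \psi(y)\ge\psi(x_{k+1})-\ip{e_k}{y-x_{k+1}}+\tfrac L2\norm{y-x_{k+1}}^2
  \ge h(x_{k+1})-\tfrac1{2L}\norm{e_k}^2.
\]
Strong convexity also gives $h(x)=\psi(x)\ge\psi_*+\frac L2r^2$. Thus
\begin{equation}\label{eq:two}
  h(x_{k+1})\le\psi_*+\tfrac1{2L}\norm{e_k}^2
  \qquad\text{and}\qquad
  \tfrac L2r^2\le h(x)-\psi_*,
\end{equation}
which together prove~\eqref{eq:descent}.

Let $\bar x$ be a point of the closed set $\Soln$ nearest to $x$, and put $\delta=\norm{x-\bar x}$. Then
\begin{align*}
  \psi_*-h_*
  &\overset{(i)}\le\psi(\bar x)-h_*-\tfrac L2\norm{\bar x-T(x)}^2\\
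  &\overset{(ii)}\le\tfrac L2\bigl[(1+\chi)\delta^2-(\delta-r)^2\bigr]
  =\tfrac L2\bigl[\chi\delta^2+2\delta r-r^2\bigr]\\
  &\overset{(iii)}\le(\kappa-1)\tfrac L2r^2
  \overset{(iv)}\le(\kappa-1)[h(x)-\psi_*],
\end{align*}
where $(i)$ uses strong convexity, $(ii)$ uses~\eqref{eq:sandwich} and the triangle inequality, $(iii)$ uses the error bound $\delta\le\tau r$, and $(iv)$ uses~\eqref{eq:two}. Rearranging gives $\psi_*-h_*\le\rho\pi_k$. By~\eqref{eq:two},
\[
  \pi_{k+1}\le\rho\pi_k+\tfrac1{2L}\norm{e_k}^2,
\]
and~\eqref{eq:unrolled} follows by induction.\qed

\section{Auxiliary results}

Both lemmas in this section are standard; see~\cite{FG,HKZ} for the first and~\cite{GMS,RR} for the second. The first is applied above to conditional distributions.

\begin{lemma}[Moment-generating bounds]\label{lem:mgf}
Let $e$ be a random $n$-vector, $U>0$, and $\theta\in(0,1)$.
\begin{enumerate}
\item If $\Pr(|[e]_j|\ge t)\le2\exp(-t^2/U)$ for all $j$ and $t\ge0$, then
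\[
  \Ex\exp\bigl(\theta\norm e^2/(nU)\bigr)\le(1+\theta)/(1-\theta).
\]
\item If $\Ex\exp\ip ve\le\exp(U\norm v^2/4)$ for all $v$, then
\[
  \Ex\exp\bigl(\theta\norm e^2/U\bigr)\le(1-\theta)^{-n/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, use the convexity of the exponential and integrate the tail:
\[
  \Ex\exp\Bigl(\frac{\theta\norm e^2}{nU}\Bigr)
  \le\frac1n\sum_{j=1}^n\Ex\exp\Bigl(\frac{\theta[e]_j^2}U\Bigr)
  \le1+\int_0^\infty2\theta\exp(\theta t-t)\,dt=\frac{1+\theta}{1-\theta}.
\]
For the second part, let $W$ be an independent standard Gaussian vector. Then
\[
  \Ex\exp(\theta\norm e^2/U)=\Ex\exp\bigl(\sqrt{2\theta/U}\,\ip We\bigr)
  \le\Ex\exp(\theta\norm W^2/2)=(1-\theta)^{-n/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Change of measure]\label{lem:measure}
Let $h_z=f_z+g$ be a family of problems with a common $g$, and let the index $z$ be random. Suppose that each query returns the gradient plus independent centered Gaussian noise with covariance $\sigma^2$ times the identity. Run a method on a function $\fref$, independently of $z$, and let $y_1,\dots,y_N$ be its queries and $\hat x$ its output. Suppose that
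\[
  \frac1N\sum_{i=1}^N\Ex\norm{\nabla f_z(y_i)-\nabla\fref(y_i)}^2\le s^2
  \quad\text{and}\quad
  \Pr\bigl(h_z(\hat x)-\inf h_z\ge\epsilon\bigr)\ge p>0.
\]
Then, when the method is run on $f_z$ instead, the probability that $h_z(\hat x)-\inf h_z\ge\epsilon$, averaged over $z$, is at least
\[
  \exp\Bigl(-\frac1p\Bigl[\frac{Ns^2}{2\sigma^2}+\log2\Bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
Consider the joint law of $z$, the method's random seed, and the observations. Call it $\mathbf P_0$ when the observations come from $\fref$, and $\mathbf P_1$ when they come from $f_z$. Given $z$, the seed, and the past, the $i$th observation is Gaussian under both laws, with mean $\nabla\fref(y_i)$ under $\mathbf P_0$ and $\nabla f_z(y_i)$ under $\mathbf P_1$. Let $p_0\ge p$ and $p_1$ be the probabilities of the event $h_z(\hat x)-\inf h_z\ge\epsilon$ under the two laws. Then
\[
  \frac{Ns^2}{2\sigma^2}
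  \overset{(i)}\ge\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_1)
  \overset{(ii)}\ge p_0\log\frac{p_0}{p_1}+(1-p_0)\log\frac{1-p_0}{1-p_1}
  \overset{(iii)}\ge p\log\frac1{p_1}-\log2,
\]
where $(i)$ is the chain rule for relative entropy, $(ii)$ is the data-processing inequality, and $(iii)$ holds because the binary entropy is at most $\log2$.
\end{proof}

\end{document}
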